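\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Preserving Structure When Discretizing Large Bayesian Networks: Reversible Chains, Gaussian Dynamic Networks and Gaussian Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small\noindent
Continuous variables are often discretized before a Bayesian network is learned, in the hope that the discrete variables keep both the conditional independences and the information of the original ones. This is possible when the data come from a discrete network to which superfluous values have been added. We prove converses for three families of large networks, allowing every node its own arbitrary, even randomized, map to $k$ values. For a stationary reversible chain with square integrable transition density, and for fixed $k$, we determine the limiting information per edge that a structure-preserving discretization can keep. It is that of the best pair of mutually lumpable partitions, and it is zero when the transition probabilities vary continuously over an interval. The limit is also zero for stationary Gaussian dynamic networks with an invertible, nonresonant transition matrix. In a Gaussian tree with edge correlations bounded away from $0$ and $\pm1$, a structure-preserving discretization keeps a fixed amount of information on at most $O((\log k)^3)$ edges, however large the tree. Finally, if each discrete variable explains a fixed share of the variance of the variable it replaces, then in a large tree of this kind the divergence from the tree model is at least $k^{-4-o(1)}$ per node. Equal-width bins attain this rate when degrees are bounded.

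\medskip\noindent
Keywords: Bayesian networks, discretization, aggregation, lumpability, mutual information
\end{abstract}

\section{Introduction}

A Bayesian network describes random variables $X_1,\dots,X_n$ by a directed acyclic graph (DAG) and a factorization
\begin{equation}\label{e:factor}
p(x_1,\dots,x_n)=\prod_{i=1}^n p(x_i\mid \Pi_i),
\end{equation}
where $\Pi_i$ is the set of parents of node $i$. Many methods for learning and using such networks need discrete data, so each $X_i$ is first replaced by a label $X_i^*$ with few values. Two things are asked of the labels. They should still satisfy (\ref{e:factor}), since otherwise a consistent learner will eventually reject the true graph. They should also remain informative about one another, since constant labels satisfy (\ref{e:factor}) trivially.

Friedman and Goldszmidt \cite{FG} choose the labels by minimum description length, and other scores are proposed in \cite{CWK,MC,SJ}. Corcoran, Tran and Levine \cite{CTL} point out that discretization can destroy the structure even on three nodes. They then analyze an ideal situation, in which the data are an ``explosion'' of a discrete network. There a correct discretization meets both requirements, and they find it by a fast search. This leaves a more basic question. Away from the ideal situation, is there a good discretization to search for?

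On three nodes there can be one, provided that different nodes are treated differently. Let $X_1\to X_2\to X_3$ be a standardized Gaussian chain with nonzero correlations. Let $X_1^*$ and $X_2^*$ be the signs of $X_1$ and $X_2$, and put
\[
u_\pm(X_2)=\big(\E[X_1^*|X_2]-\E[X_1^*|X_2^*]\big)\,1\{X_2^*=\pm1\}.
\]
Gaussian smoothing is injective, so $\E[u_+|X_3]$, $\E[u_-|X_3]$ and $\E[X_2^*|X_3]$ are linearly independent. Hence some function $\phi$ with $|\phi|\le1$ is orthogonal to the first two and not to the third. Let $X_3^*$ be a random sign with mean $\phi(X_3)$. Then $X_1^*\to X_2^*\to X_3^*$ is exactly a chain, and both edges carry information. So no argument confined to three nodes can rule out good discretizations.

In this paper we show that such constructions cannot be continued through a large network. Each node may use any map to $k$ values, chosen with full knowledge of the model.
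\begin{enumerate}
\item For stationary reversible chains with square integrable transition density, and $k$ fixed, we find the exact limiting information per edge that is compatible with the structure (Theorem~\ref{t:chain}). All of the information can be kept only in the ideal situation of \cite{CTL}. For continuous transition probabilities on an interval, the limit is zero.
\item The limit is zero for stationary Gaussian dynamic networks with an invertible, nonresonant transition matrix. These may have any DAG within a time slice (Theorem~\ref{t:dbn}).
\item In Gaussian trees of any shape, with edge correlations bounded away from $0$ and $\pm1$, preserving the structure leaves only $O((\log k)^3)$ informative edges. Keeping a fixed fraction of the information requires $k\ge\exp(cn^{1/3})$ (Theorem~\ref{t:tree}).
\item In large trees of this kind with bounded degrees, among labels that explain a fixed share of each variance, the smallest divergence per node from the tree model is $k^{-4+o(1)}$ (Theorem~\ref{t:rate}).
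\end{enumerate}

The closest earlier result is due to Burke and Rosenblatt \cite{BR}; see also \cite{Ros}. When one function is applied at every node of a finite stationary reversible chain, they show that the result is a Markov chain only if the function is lumpable in the sense of \cite{KS}. Their argument uses the symmetry between the two neighbors of a node, and the example above shows that it fails for node-specific maps. Later work gives conditions under which a given aggregation preserves the Markov property or the information, for chains \cite{GT,GL}, Markov random fields \cite{GA} and Bayesian networks \cite{Hoe}. Upper bounds on the error caused by binning are known for reversible processes \cite{SNS}, in terms of how well the cells approximate the leading eigenfunctions, and in conditional independence testing \cite{CHB,KNBW}. Our results are lower bounds that hold for all discretizations at once.

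\section{Information and Structure After Discretization}\label{s:notation}

We number the nodes so that parents precede children, and we use natural logarithms. A \emph{$k$-discretization} assigns to node $i$ nonnegative measurable functions $q_i(1,\cdot),\dots,q_i(k,\cdot)$ with sum $1$. Given all the original variables, the labels are independent, and $X_i^*=a$ with probability $q_i(a,X_i)$. Thresholds and aggregations of arbitrary sets of values are special cases.

The \emph{retained information} and the \emph{structural defect} are
\begin{equation}\label{e:JD}
J=\sum_i I(X_i^*;\Pi_i^*),\qquad
\Delta=\sum_i I(X_i^*;X_1^*,\dots,X_{i-1}^*\mid\Pi_i^*).
\end{equation}
The first is the population version of the information term in the score of \cite{FG}. By the chain rule, the second is the smallest Kullback--Leibler divergence from the law of the labels to a law that factors over the DAG. Thus the structure is preserved exactly when $\Delta=0$.

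For a group $Z$ of nodes and square integrable functions $u,u'$ of $Z$, let
\[
\ip{u}{u'}_Z=\E\,\Cov\big(u(Z),u'(Z)\mid Z^*\big),\qquad \|u\|_Z^2=\ip uu_Z .
\]
Then $\|u\|_Z\le\|u\|$, where $\|\cdot\|$ is the $L^2$ norm. Also $\|u\|_Z=0$ if and only if $u(Z)$ is almost surely a function of $Z^*$. The conditional expectation given $Z$ of a function of other labels will be called a \emph{message} to $Z$.

\begin{lemma}\label{l:msg}
Let $U,Z,W$ be disjoint groups of nodes, with $U$ and $W$ d-separated by $Z$. Put $u=\E[\phi(U^*)|Z]$ and $u'=\E[\psi(W^*)|Z]$. Then
\[
|\ip u{u'}_Z|\le 2\|\phi\|_4\|\psi\|_4\sqrt{I(U^*;W^*|Z^*)}
\qquad\text{and}\qquad I(U^*;W^*|Z^*)\le\Delta .
\]
\end{lemma}

\begin{proof}
Let $P$ be the law of $(U^*,Z^*,W^*)$. Let $Q$ have the same $(U^*,Z^*)$ and $(Z^*,W^*)$ marginals and make $U^*,W^*$ independent given $Z^*$. The three groups of labels are independent given $Z$, so $\ip u{u'}_Z=\E_P\phi\psi-\E_Q\phi\psi$. Write $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$ and apply the Cauchy--Schwarz inequality. The first claim follows because $\sum(\sqrt P-\sqrt Q)^2\le D(P\|Q)=I(U^*;W^*|Z^*)$.

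Among laws with this conditional independence, $Q$ minimizes the divergence from $P$. Every law that factors over the DAG has such a marginal, and taking marginals does not increase divergence. This gives the second claim.
\end{proof}

All of our lower bounds come from the following consequence, or from a quantitative form of it.
\begin{center}
\fbox{\begin{minipage}{5.7in}
Suppose that the structure is preserved. If a function of $Z$ is a limit of messages from each of two sides that $Z$ separates, then it is determined by $Z^*$, and so it takes only finitely many values.
\end{minipage}}
\end{center}
The work lies in showing that a large network must send nearly the same message from two sides.

\section{Discretizing a Long Network}\label{s:long}

Let $X_1\to\dots\to X_n$ be a real-valued stationary Markov chain with marginal law $\mu$. Assume that $(X_1,X_2)$ has a symmetric, square integrable density $\kappa$ with respect to $\mu\times\mu$. Symmetry means that the chain is reversible.

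We call two finite partitions $\pi,\pi'$ of the line a \emph{correct pair} if, almost surely, the law of $\pi'(X_2)$ given $X_1$ depends only on $\pi(X_1)$, and the law of $\pi(X_2)$ given $X_1$ depends only on $\pi'(X_1)$. This is the aggregation criterion of \cite{CTL}: values may share a cell when they give the discretized neighbor the same distribution. For $\pi=\pi'$ it is lumpability.

\begin{theorem}\label{t:chain}
Fix such a chain and fix $k$. For any $k$-discretizations with $\Delta=o(n)$ as $n\to\infty$, there is a correct pair with at most $k$ cells each such that
\[
\limsup_{n\to\infty} J/n\le I\big(\pi(X_1);\pi'(X_2)\big).
\]
Conversely, using a correct pair at alternate nodes gives $\Delta=0$ and $J=(n-1)I(\pi(X_1);\pi'(X_2))$.
\end{theorem}

Suppose for example that $J/n\to I(X_1;X_2)$. Then the pair loses no information, so $\kappa(x,y)$ depends on $x$ only through $\pi(x)$. By symmetry it depends on $y$ only through $\pi(y)$. The chain is therefore an explosion of a chain with at most $k$ states.

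At the other extreme, suppose that the support of $\mu$ is an interval and that $P(X_2\in B|X_1=x)$ is continuous in $x$ for each $B$. A continuous function on an interval with finitely many values is constant. Hence every correct pair has zero information, and $\Delta=o(n)$ forces $J=o(n)$.

\subsection{A Closer Look at Distant Nodes}

We prove two lemmas in a wider setting. A \emph{repeating network} has $n$ slices $Z_t=(X_{t,1},\dots,X_{t,w})$ that form a stationary Markov chain. For $t\ge2$, each node has its parents in its own slice or the preceding one, in a pattern that does not depend on $t$. We assume that each finite set of nodes has a density with respect to the product of its marginals. We also assume that
\[
Tf(z)=\E[f(Z_2)|Z_1=z]
\]
is a compact operator on $L^2$. Let $\theta$ be the list of the numbers $\lambda/|\lambda|$, where $\lambda$ runs over the nonzero complex eigenvalues of $T$. We regard $\theta$ as an element of a countable product of circles.

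The first lemma is an instance of Furstenberg's correspondence principle \cite{Fur}. We write $q_t$ for the discretization of slice $t$, and $S$ for the shift of sequences.

\begin{lemma}\label{l:limit}
Fix $k$. Suppose that $k$-discretizations of a repeating network have $\Delta=o(n)$ and $\limsup J/n=\beta$. Then the two-sided stationary network has a $k$-discretization $q=(q_t)_{t\in\mathbb Z}$ such that
\begin{enumerate}
\item[(i)] the slice labels $(Z_t^*)$ form a Markov chain;
\item[(ii)] $\sum_{i\le w}I(X_{0,i}^*;\Pi_{0,i}^*)\ge\beta$;
\item[(iii)] along some integers $d_m\to+\infty$ we have $\theta^{d_m}\to1$ and $q_{t+d_m}\to q_t$ weakly in $L^2$ for every $t$, and the same holds along some $d_m\to-\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the weak topology, the $k$-discretizations of one slice form a compact metrizable space $\mathcal Q$. The probability of any finite string of labels is continuous on $\mathcal Q^{\mathbb Z}$. To see this, approximate the joint density in $L^1$ by a finite sum of products of bounded functions of single nodes.

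Let $\iota(q)$ be the sum in (ii). Let $\delta_m(q)$ be the part of $\Delta$ contributed by slice $0$ when only predecessors in slices $-m,\dots,0$ are included. Both functions are continuous and bounded.

Extend the $n$th discretization arbitrarily to a sequence $q^{(n)}\in\mathcal Q^{\mathbb Z}$, and let $\nu_n$ be the law of $S^tq^{(n)}$ with $t$ uniform on $\{1,\dots,n\}$. Pass to a subsequence along which $J/n\to\beta$ and $\nu_n\to\nu$. The limit $\nu$ is shift invariant, and $\int\iota\,d\nu=\beta$. Since $\int\delta_m\,d\nu_n\le(\Delta+O(m))/n$, we have $\delta_m(S^tq)=0$ for all $m$ and $t$, for $\nu$-almost every $q$. This gives (i). Property (ii) holds on a set of positive measure.

The map $(q,z)\mapsto(Sq,\theta z)$ preserves the product of $\nu$ and Haar measure. By the Poincar\'e recurrence theorem, almost every point is recurrent for this map and for its inverse. So (iii) holds for almost every $q$.
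\end{proof}

For $\rho>0$, let $P_\rho$ be the spectral projection of $T$ belonging to the eigenvalues of modulus $\rho$. Its range is finite dimensional and $T$ is invertible there, so $T^dP_\rho$ is defined for every integer $d$.

\begin{lemma}\label{l:spec}
Take $q$ from Lemma~\ref{l:limit}. Fix a position $i$ and a label $a$, and regard $f_t=q_{t,i}(a,\cdot)$ as a function of a slice. For $l\in\mathbb Z$, let $V_l$ and $U_l$ be the closed spans of
\[
\{T^df_{l+d}:d\ge1\}\qquad\text{and}\qquad\{(T^*)^df_{l-d}:d\ge1\},
\]
respectively, where $T^*$ is the adjoint. Then, for every $\rho>0$ and every $d\in\mathbb Z$,
\[
T^dP_\rho f_{l+d}\in V_l\qquad\text{and}\qquad (T^*)^dP_\rho^*f_{l-d}\in U_l .
\]
Moreover, if $u\in U_l\cap V_l$, then $u(Z_l)$ is a function of $Z_l^*$.
\end{lemma}

\begin{proof}
The spanning functions are messages to $Z_l$ from the future and from the past. By (i) and Lemma~\ref{l:msg}, the form $\ip\cdot\cdot_{Z_l}$ vanishes on $U_l\times V_l$. This proves the last statement.

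For the first, we may take $l=0$. Let $h$ be orthogonal to $V_0$ in $L^2$. We show that $\ip h{T^dP_\rho f_d}=0$ for all $d\in\mathbb Z$, by induction over the moduli $\rho$ in decreasing order. The Jordan form gives a finite expansion
\[
\ip h{T^dP_\rho f_d}=\rho^d\sum_j d^j b_j(d),\qquad
b_j(d)=\sum_{|\lambda|=\rho}(\lambda/\rho)^d\,c_{\lambda j}(f_d),
\]
in which each $c_{\lambda j}$ is a continuous linear functional. Each $b_j$ is bounded, and (iii) gives $b_j(d+d_m)\to b_j(d)$ for every $d$.

For $d\ge1$ we have $\ip h{T^df_d}=0$. The moduli larger than $\rho$ contribute nothing to this, by induction. The rest of the spectrum, inside the circle of radius $\rho$, contributes $o(\rho^d)$. Hence $\sum_jd^jb_j(d)\to0$ as $d\to\infty$. If $j$ were the largest index with $b_j\not\equiv0$, we would get $b_j(d)\to0$, and then $b_j(d)=\lim_m b_j(d+d_m)=0$ for all $d$. So every $b_j$ vanishes. The statement for $U_l$ follows by reversing time.
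\end{proof}

\subsection{A Closer Look at Reversible Chains}

\begin{proof}[Proof of Theorem~\ref{t:chain}]
If a correct pair is used alternately, the law of the next label given the whole past depends only on the present label. So $\Delta=0$. By reversibility, all edges retain the same information.

For the upper bound, apply the two lemmas with $w=1$. The operator $T$ is Hilbert--Schmidt and self-adjoint, so $T^2P_\rho=\rho^2P_\rho$. When $t-l$ is odd, Lemma~\ref{l:spec} therefore puts $TP_\rho f_t$ in both $U_l$ and $V_l$. Summing over $\rho$ gives $Tf_t\in U_l\cap V_l$. Thus, for every label $a$,
\begin{equation}\label{e:det}
\big(Tq_t(a,\cdot)\big)(X_l)\ \text{ is a function of $X_l^*$ whenever $t-l$ is odd.}
\end{equation}

Let $\pi$ be the partition generated by the countably many functions $Tq_t(a,\cdot)$ with $t$ odd. Let $\pi'$ be generated by those with $t$ even. By (\ref{e:det}), $\pi(X_0)$ is a function of $X_0^*$. Up to null sets, then, $\pi$ has at most $k$ cells, and the indicator of each cell is a sum of some of the $q_0(a,\cdot)$. Applying $T$ to this indicator gives a $\pi'$-measurable function. The same reasoning at node $1$ exchanges the two partitions, so the pair is correct.

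Finally, $P(X_{-1}^*=a|X_0)$ is a function of $\pi(X_0)$. By (ii) and data processing,
\[
\beta\le I(X_0;X_{-1}^*)=I(\pi(X_0);X_{-1}^*)\le I(\pi(X_0);X_{-1})=I(\pi(X_0);\pi'(X_{-1})).\qedhere
\]
\end{proof}

Reversibility cannot simply be dropped. Let $\mu$ be uniform on the circle and let $\kappa(x,y)=1+\cos x\sin y$. Messages from the past lie in the span of $1$ and $\sin$, and messages from the future lie in the span of $1$ and $\cos$. Sine and cosine are uncorrelated on each of the four quarter circles centered on the axes. These four cells therefore give $\Delta=0$ and positive information on every edge, although $\kappa$ is continuous.

\subsection{More Complicated Networks}

For Gaussian networks, a generic condition on the coefficients can replace reversibility. Call a matrix \emph{nonresonant} if a product of $r$ of its eigenvalues, with repetition allowed, never has the same modulus as a product of $r'\ne r$ of them. If $A$ is invertible, then $\tau A$ is nonresonant for all but countably many real $\tau$.

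\begin{theorem}\label{t:dbn}
Consider a stationary Gaussian repeating network with $Z_{t+1}=AZ_t+\xi_t$, where the noise $\xi_t$ has nonsingular covariance and $A$ is invertible and nonresonant. For fixed $k$, any $k$-discretizations with $\Delta=o(n)$ have $J=o(n)$.
\end{theorem}

\begin{proof}
Choose coordinates on a slice in which its law is standard normal. This replaces $A$ by a similar matrix with $\|A\|<1$. The space $L^2$ is the orthogonal sum of the finite dimensional spaces $\mathcal H_r$ spanned by Hermite polynomials of total degree $r$. The operator $T$ preserves $\mathcal H_r$ and acts there as the $r$th symmetric power of the transpose of $A$ \cite[Chapter 4]{Jan}. Its norm on $\mathcal H_r$ is at most $\|A\|^r$, so $T$ is compact. Its eigenvalues on $\mathcal H_r$ are the products of $r$ eigenvalues of $A$.

These products are nonzero, and their moduli determine $r$. Hence the orthogonal projection onto $\mathcal H_r$ is a finite sum of the $P_\rho$. It is self-adjoint, so it is also the corresponding sum of the $P_\rho^*$. Lemma~\ref{l:spec} with $d=0$ shows that the component of $f_l$ in $\mathcal H_r$ lies in $U_l\cap V_l$. This component is a polynomial that takes at most $k^w$ values almost everywhere, so it is zero for $r\ge1$.

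Thus every $q_{l,i}(a,\cdot)$ is constant. The labels are independent, and (ii) gives $\beta=0$.
\end{proof}

\section{Counting the Informative Edges of a Gaussian Tree}\label{s:tree}

The preceding arguments need a repeating pattern, and they do not say how large $k$ must be. We remove both limitations for Gaussian trees. From now on the DAG is connected, every node has at most one parent, and the variables are jointly Gaussian. We fix $0<\ell\le\ell'$ and assume that all edge correlations have absolute value in $[e^{-\ell'},e^{-\ell}]$. The letters $c,C$ denote positive constants that depend only on $\ell$, $\ell'$ and $\eps$, and that may change from line to line.

\begin{theorem}\label{t:tree}
For each $\eps>0$ there is a $C$ such that the following hold for every such tree and every $k$-discretization, $k\ge2$.
\begin{enumerate}
\item[(a)] If more than $C(\log k)^3$ edges $ij$ have $I(X_i^*;X_j^*)\ge\eps$, then $\Delta\ge e^{-Cn}$. In particular, the structure is not preserved.
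\item[(b)] If $J\ge\eps n$ and $n\ge C(\log k)^3$, then $\Delta\ge n\exp(-C(\log k)^3)$.
\end{enumerate}
\end{theorem}

The theorem is unaffected by invertible transformations of the individual variables. It also applies to the marginal network on any node of a polytree together with its descendants.

Allowing unused labels, we may assume that $k$ exceeds any given constant. Put $L=\log k$. Standardize the variables, and change signs so that all edge correlations are positive. Give an edge of correlation $e^{-t}$ the length $t$, and let $d(i,j)$ be the resulting distance. Let $H_s$ be the orthonormal Hermite polynomials, write $u_s=\ip u{H_s}$, and define $T_tH_s=e^{-st}H_s$. By Mehler's formula,
\[
\E[f(X_i)|X_v]=(T_{d(i,v)}f)(X_v).
\]
We abbreviate $\ip\cdot\cdot_{X_v}$ to $\ip\cdot\cdot_v$.

\subsection{A Closer Look at a Single Node}

A label with $k$ values cannot determine a smooth function much more accurately than $1/k$.

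\begin{lemma}\label{l:quant}
If $u$ has mean zero and $\sum_ss^2u_s^2\le N^2\|u\|^2$ with $N\ge1$, then $\|u\|_v\ge c\|u\|/(kN^5)$ at every node $v$.
\end{lemma}

\begin{proof}
In this proof primes denote derivatives, and $\gamma$ is the standard normal density. Scale $u$ so that $\|u'\|=1$, which gives $\|u\|\le1$. Then $\|u''\|\le N$. The identity $xu'-u''=\sum_ssu_sH_s$ gives $\|xu'\|\le2N$. For $y=u'\sqrt\gamma$ it follows that
\[
\int y^2\,dx=1,\qquad\int x^2y^2\,dx\le4N^2,\qquad\int(y')^2\,dx\le4N^2 .
\]
By the first two relations, $|y(x_0)|\ge1/(4\sqrt N)$ at some $|x_0|\le4N$. By the third, $|y|\ge1/(8\sqrt N)$ on an interval $K\ni x_0$ of length $1/(256N^3)$.

The density $\gamma$ varies by a bounded factor on $K$. So $u$ is monotone there, with $(u')^2\ge c/(N\gamma(x_0))$. Let $z_a=\E[u(X_v)|X_v^*=a]$, and let $x_a\in K$ minimize $|u(x_a)-z_a|$. Then
\[
\|u\|_v^2\ge\int_K\min_a(u-z_a)^2\gamma\,dx\ge\frac cN\int_K\min_a(x-x_a)^2dx\ge\frac{c|K|^3}{Nk^2}.\qedhere
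\]
\end{proof}

Call a node \emph{strong} if it lies on an edge with $I(X_i^*;X_j^*)\ge\eps$. It suffices to count strong nodes, since different edges have different children. Bounding divergence by $\chi^2$ divergence gives
\[
\eps\le I(X_i^*;X_j)\le\sum_{s\ge1}e^{-2s\ell}\,\E\big(\E[H_s(X_i)|X_i^*]^2\big).
\]
Each expectation on the right is at most $1$. So there is a constant integer $R$ such that, for some $s\le R$, the function $\phi_i=\E[H_s(X_i)|X_i^*]$ has $\E\phi_i^2\ge c$. Also $\|\phi_i\|_4\le\|H_s\|_4\le C$.

Put $f_i=\E[\phi_i|X_i]$ and $m_i(t)=T_tf_i$. The function $f_i$ has mean zero and norm at most $1$, and its $s$th coefficient is $\E\phi_i^2\ge c$. Since $t\mapsto\log\|m_i(t)\|$ is convex,
\begin{equation}\label{e:decay}
\frac{\|m_i(t+h)\|}{\|m_i(t)\|}\ge\|m_i(h)\|\ge ce^{-Rh}\qquad(t,h\ge0).
\end{equation}
Define
\[
\eta=\max\frac{|\ip{m_i(d(i,v))}{m_j(d(j,v))}_v|}{\|m_i(d(i,v))\|\,\|m_j(d(j,v))\|},
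\]
where the maximum is over strong nodes $i,j$ and nodes $v$ strictly between them (and is $0$ if there are none). Lemma~\ref{l:msg} and (\ref{e:decay}) give
\begin{equation}\label{e:eta}
\eta\le e^{Cn}\sqrt\Delta .
\end{equation}

\subsection{A Closer Look at Messages That Merge}

Messages from different branches are nearly orthogonal in $\ip\cdot\cdot_v$, and so they are linearly independent. On the other hand, $T_t$ makes any large family nearly dependent. The next lemma compares the two effects.

Root the tree at an arbitrary node $o$, ignoring the arrows. A \emph{branch point} of a set of nodes is the last common node of the paths from $o$ to two of its members.

\begin{lemma}\label{l:fan}
Let $F$ be a set of $M$ strong nodes, $2\le M\le k$, all at distance at least $t$ from $o$. Suppose that each branch point $v$ of $F$ has height $h_v:=t-d(o,v)\ge\ell/2$, and that $\eta\le k^{-17}e^{-2Mt}$. Then
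\[
M\le R+9L\sigma,
\]
where $\sigma$ is the largest sum of $1/h_v$ over the branch points on a path starting at $o$.
\end{lemma}

\begin{proof}
Suppose that $M>R+9L\sigma$. For $i\in F$, let $g_i$ be $m_i(d(o,i)-t)$ scaled to have norm $1$. For $\alpha\in\mathbb R^F$ put $g_\alpha=\sum_i\alpha_ig_i$, so that $\|g_\alpha\|\le\|\alpha\|_1$. If $i$ lies below a branch point $v$, then $T_{h_v}g_i$ is a multiple of $m_i(d(i,v))$ of norm at most $1$.

Let $\sigma_v$ be defined like $\sigma$, using downward paths that start at $v$, and put $\psi_v=R+9L\sigma_v<M$. We claim that
\begin{equation}\label{e:ind}
\|T_hg_\alpha\|\ge e^{-\psi_vh}\|\alpha\|_1\qquad\text{for all $h\ge h_v$ and all $\alpha$ supported below $v$.}
\end{equation}
We use induction from the lowest branch points upward, and we normalize $\|\alpha\|_1=1$. By H\"older's inequality, $\|T_hg_\alpha\|\ge\|T_{h_v}g_\alpha\|^{h/h_v}$, so it is enough to treat $h=h_v$.

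For some child of $v$, the restriction $\alpha'$ of $\alpha$ to the subtree of that child has $\|\alpha'\|_1\ge1/M$. Put $u=T_hg_{\alpha'}$ and $\psi=\psi_v-9L/h\ge R$. Then
\[
\|u\|\ge ce^{-\psi h}\|\alpha'\|_1 .
\]
This is (\ref{e:decay}) if the subtree contains one member of $F$, and otherwise it follows from the inductive hypothesis at the highest branch point of the subtree. Next,
\[
\sum_{s>2M}s^2u_s^2\le\|\alpha'\|_1^2\,e^{-2Mh}\max_ss^2e^{-sh}\le C\|u\|^2 .
\]
Lemma~\ref{l:quant} therefore applies with $N=CM$, and gives
\[
\|u\|_v\ge\frac{ce^{-\psi h}}{kM^6}\ge k^{-8}e^{-\psi h}.
\]
The coefficients $\alpha-\alpha'$ belong to other branches at $v$. Hence
\[
\ip{T_hg_\alpha}u_v\ge\|u\|_v^2-\eta\ge\tfrac12\|u\|_v^2 .
\]
It follows that $\|T_hg_\alpha\|\ge\frac12\|u\|_v\ge k^{-9}e^{-\psi h}=e^{-\psi_vh}$, which proves (\ref{e:ind}).

Finally, choose $\alpha\ne0$ with $g_\alpha$ orthogonal to $H_1,\dots,H_{M-1}$. Then $\|T_tg_\alpha\|\le e^{-Mt}\|\alpha\|_1$. This contradicts (\ref{e:ind}) at the highest branch point.
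\end{proof}

\subsection{A Closer Look at Messages That Travel Far}

At most long distances, a message is nearly a multiple of one Hermite polynomial. Two messages moving toward each other must avoid being multiples of the same one. This constrains the distance between their sources.

\begin{lemma}\label{l:far}
There are constants $M_0$ and $C_0$ such that, if $k$ is large and $\eta\le e^{-L^3}$, then no $M_0$ strong nodes are at pairwise distances at least $C_0L$.
\end{lemma}

\begin{proof}
For $t\ge L$, let the \emph{level} $r_i(t)$ be the smallest $s$ that maximizes $|(f_i)_s|e^{-st}$. It is nonincreasing in $t$. It is at most $R$, since $e^{-(R+1)t}<ce^{-Rt}$.

Suppose that $r_i=r$ throughout $[t-2L,t+2L]$. Comparing terms at the two endpoints gives
\[
|(f_i)_s|e^{-st}\le k^{-2|s-r|}|(f_i)_r|e^{-rt}\qquad\text{for all }s .
\]
So $m_i(t)$ is a nonzero multiple of $H_r+e$ for some $e$ with $\|e\|\le2k^{-2}$. By Lemma~\ref{l:quant}, $\|H_r\|_v\ge c/k$. If a node received two such messages from opposite sides, with the same $r$, we would have $\eta\ge ck^{-2}$, contrary to hypothesis. Put $W=5L$. As edges are shorter than $L$, we conclude that for strong nodes $i,j$ at distance $d$,
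\begin{equation}\label{e:nooverlap}
\text{no interval of length $W$ has $r_i(x)=r_j(d-x)=r$ throughout, for any $r$.}
\end{equation}

Call $r$ \emph{long} for $i$ if $\{t:r_i(t)=r\}$ has length at least $W$. Suppose that $i$ and $j$ have the same long levels $r^1>\dots>r^p$, and that $d\ge2L+(2R+1)W$. Let $a_i^\nu<b_i^\nu$ be the endpoints of the interval on which $r_i=r^\nu$. The other levels occupy a total length of at most $RW$, so
\[
a_i^1\le L+RW,\qquad a_i^{\nu+1}\le b_i^\nu+RW,\qquad b_i^p=\infty .
\]
The intervals $(a_i^\nu,b_i^\nu)$ and $(d-b_j^\nu,d-a_j^\nu)$ each have length at least $W$. By (\ref{e:nooverlap}) their intersection is shorter than $W$. Hence, for each $\nu$,
\[
b_i^\nu+b_j^\nu<d+W\qquad\text{or}\qquad a_i^\nu+a_j^\nu>d-W .
\]
The second alternative fails for $\nu=1$, and the first fails for $\nu=p$. So for some $\nu<p$, the first holds at $\nu$ and the second at $\nu+1$. With $B=(2R+1)W$, this gives
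\begin{equation}\label{e:additive}
|d(i,j)-b_i^\nu-b_j^\nu|\le B .
\end{equation}

Now take $M_0$ strong nodes at pairwise distances at least $C_0L$, with both constants large. By the pigeonhole principle and Ramsey's theorem, some $R+3$ of them have the same long levels and satisfy (\ref{e:additive}) with the same $\nu$ for all pairs. Let $i_0$ be one of these. The paths from $i_0$ to any two others, $i$ and $j$, part at distance
\[
\tfrac12\big(d(i_0,i)+d(i_0,j)-d(i,j)\big)\in\big[b_{i_0}^\nu-\tfrac32B,\ b_{i_0}^\nu+\tfrac32B\big]
\]
from $i_0$. Let $o$ be the first of these parting points. All branch points of the other $R+2$ nodes lie within $3B$ of $o$.

Put $t=C_0L/2$. At most one of the $R+2$ nodes is closer than $t$ to $o$. Apply Lemma~\ref{l:fan} to $R+1$ of the rest; its condition on $\eta$ holds for large $k$. They have at most $R$ branch points, so
\[
R+1\le R+\frac{9LR}{t-3B}.
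\]
Since $B$ is a constant multiple of $L$, this is false when $C_0$ is large enough.
\end{proof}

\subsection{The Whole Tree}

\begin{lemma}\label{l:split}
For any positive integer $N$, a tree with at least $N$ edges can be split into edge-disjoint subtrees with between $N$ and $3N$ edges each. The structural defects of these subtrees sum to at most $\Delta$.
\end{lemma}

\begin{proof}
Take a lowest node with at least $N$ edges below it. Each of its branches has at most $N$ edges, so some of them together have between $N$ and $2N$. Remove these and repeat. When fewer than $N$ edges remain, join them to the last piece removed.

Each nonzero term of $\Delta$ in (\ref{e:JD}) belongs to one edge, namely the edge entering node $i$. The corresponding term for a subtree involves fewer predecessors, and so it is no larger.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tree}]
(a) Suppose that $\eta\le e^{-L^3}$. Choose a maximal set of strong nodes at pairwise distances at least $C_0L$. It has fewer than $M_0$ members, and every strong node is within $C_0L$ of some member $o$.

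Divide the other strong nodes within $C_0L$ of $o$ into $O(L)$ classes, according to the interval $[t,t+\ell/2)$ that contains their distance from $o$. No member of a class lies on the path from $o$ to another. So all branch points of a class have height at least $\ell/2$. Along a path, the heights differ by at least $\ell$ and do not exceed $C_0L$. Thus $\sigma\le C\log L$, for the class and for all its subsets.

If a class had more than $R+9CL\log L$ members, take a subset whose size $M$ is the next integer above this number. Then $Mt=O(L^2\log L)$, so Lemma~\ref{l:fan} applies and gives a contradiction. Hence there are $O(L^2\log L)$ strong nodes, which is less than $L^3$ for large $k$.

Consequently, more than $L^3$ strong nodes force $\eta>e^{-L^3}\ge e^{-n}$. By (\ref{e:eta}), $\Delta\ge e^{-Cn}$.

(b) Apply Lemma~\ref{l:split} with $N$ a large multiple of $L^3$. There are at most $n/N$ pieces, so the pieces that retain less than $\eps N/2$ contribute at most $\eps n/2$ to $J$. The information on an edge is bounded by a constant. Hence at least $cn/N$ pieces retain $\eps N/2$ or more, and each of these has at least $cN$ edges with information at least $\eps/12$. By part (a) for $\eps/12$, each such piece has defect at least $e^{-CN}$. Summing gives the result.
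\end{proof}

\section{Minimizing the Structural Defect}\label{s:rate}

Since the defect cannot be removed, we ask how small it can be made. We obtain the exact exponent under the requirement that each label be of some use in predicting the variable it replaces:
\begin{equation}\label{e:fid}
\Var\big(\E[X_i|X_i^*]\big)\ge\eps\Var(X_i)\qquad\text{for all }i .
\end{equation}

\begin{theorem}\label{t:rate}
Consider the Gaussian trees of Section~\ref{s:tree}. Fix $0<\eps<1$ and let $k$ be sufficiently large.
\begin{enumerate}
\item[(a)] If the tree has a path with at least $C\log\log k$ edges, then every $k$-discretization satisfying (\ref{e:fid}) has $\Delta\ge ck^{-4}$.
\item[(b)] If $n\ge\exp(C(\log\log k)^2)$, then every $k$-discretization satisfying (\ref{e:fid}) has
\[
\Delta\ge nk^{-4}\exp(-C(\log\log k)^2).
\]
\item[(c)] Two tail bins, together with $k-2$ equal-width bins between $\pm\sqrt{8\log k}$ standard deviations from the mean, satisfy (\ref{e:fid}) and give $\Delta\le C'nk^{-4}(\log k)^2$. Here $C'$ may also depend on the maximum degree.
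\end{enumerate}
\end{theorem}

By (a), preserving a chain exactly under (\ref{e:fid}) needs a number of values that is doubly exponential in its length. Bounds like (c) are familiar from conditional independence testing \cite{KNBW}. We include it to show that (b) is sharp.

\begin{proof}
(a) Let $D_i=\|H_1\|_i$. Then $D_i^2\le1-\eps$ by (\ref{e:fid}), and $D_i\ge c/k$ by Lemma~\ref{l:quant}. Redefine $\phi_i=\E[X_i|X_i^*]$ and $f_i=\E[\phi_i|X_i]$. The Hermite coefficients of $f_i$ are
\[
(f_i)_1=1-D_i^2,\qquad (f_i)_s=-\ip{H_1}{H_s}_i\quad(s\ge2).
\]

We first bound $\|H_s\|_i$. Let $X,X'$ be independent copies of $X_i$ given $X_i^*$, and let $\xi$ be an independent standard normal variable. Since $H_s(x)=\E(x+\mathrm i\xi)^s/\sqrt{s!}$, we have $|H_s(X)-H_s(X')|\le|X-X'|\,Q$, where
\[
Q=\frac{s}{\sqrt{s!}}\,\E_\xi(|X|+|X'|+|\xi|)^{s-1}.
\]
Gaussian moment bounds give $\|Q\|_8\le C^s$. By H\"older's inequality,
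\[
2\|H_s\|_i^2=\E(H_s(X)-H_s(X'))^2\le\|X-X'\|_2\,\|X-X'\|_4\,\|Q\|_8^2\le C^sD_i .
\]
Hence $|(f_i)_s|\le C^sD_i^{3/2}$ for $s\ge2$. For all $t$ beyond some constant $t_0$, it follows that
\[
T_tf_i=e^{-t}(1-D_i^2)(H_1+e),\qquad\|e\|\le\tfrac18D_i^{3/2}.
\]

Mark every $\lceil t_0/\ell\rceil$th node of the path. For three consecutive marked nodes $i,v,j$, put $E=\frac18\max(D_i,D_j)^{3/2}$. Lemma~\ref{l:msg} gives
\[
D_v^2-2D_vE-E^2\le C\sqrt\Delta .
\]
If $\Delta<c_0k^{-4}$ with $c_0$ a small constant, then the right side is at most $D_v^2/4$. Solving the quadratic inequality gives
\[
D_v\le4E=\tfrac12\max(D_i,D_j)^{3/2}.
\]
By induction, a marked node with at least $m$ marked nodes on each side has $D_v\le2^{-(3/2)^{m-1}}$. Since $D_v\ge c/k$, we must have $m\le C\log\log k$. This proves (a).

(b) Suppose that a node $v$ has $M=\lceil C_1L\rceil$ neighbors $i$, where $C_1$ is a large constant. Their messages $u^{(i)}=T_{d(i,v)}f_i$ have norms between $c$ and $1$, and $\sum_ss^2(u^{(i)}_s)^2\le C$. By Lemmas~\ref{l:quant} and~\ref{l:msg}, their Gram matrix in $\ip\cdot\cdot_v$ has diagonal entries at least $ck^{-2}$, and its other entries are at most $C\sqrt\Delta$ in absolute value.

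If $\Delta<c_1k^{-4}L^{-2}$ with $c_1$ small, then $\|\sum_i\alpha_iu^{(i)}\|\ge c/k$ for every unit vector $\alpha$, with $c$ independent of $C_1$. But we can choose $\alpha$ to cancel the first $M-1$ Hermite coefficients. The norm is then at most $\sqrt Me^{-M\ell}$, which is a contradiction.

Combining this with (a), a tree with $\Delta<c_1k^{-4}L^{-2}$ has degrees $O(L)$ and paths of length $O(\log L)$. It therefore has fewer than $N=\lceil\exp(C(\log L)^2)\rceil$ edges. For a larger tree, Lemma~\ref{l:split} gives at least $(n-1)/(3N)$ pieces, each with defect at least $c_1k^{-4}L^{-2}$. This proves (b).

(c) The mean square error of these bins tends to zero, so (\ref{e:fid}) holds. Let $v$ be the parent of $j$, and let $Y$ be the vector of the other neighbors of $v$. By data processing, the $j$th term of $\Delta$ is at most $I(X_j;Y|X_v^*)$. After rescaling coordinates, the law of $(X_j,Y)$ given $X_v=x$ is $N(x\omega,\mathrm{Id})$, for a vector $\omega$ with $|\omega|\le C'$.

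Fix a bin, and let $z$ be the mean of $X_v$ in it. The mutual information in that bin is at most the divergence of the law of $(X_j,Y)$ from the product law $N(z\omega,\mathrm{Id})$. For a bin of width $b\le1$, let $X,X'$ be independent draws of $X_v$ from the bin. The $\chi^2$ divergence is
\[
\E\exp\big(|\omega|^2(X-z)(X'-z)\big)-1\le C'b^4,
\]
because the linear term has mean zero. In a tail bin, convexity bounds the divergence by $\frac12|\omega|^2$ times the variance of a truncated standard normal, which is at most $1$. The tails have probability at most $2k^{-4}$, and $b^4=O(k^{-4}L^2)$. Summing over $j$ finishes the proof.
\end{proof}

\section{Conclusions}

The ideal situation of \cite{CTL} was introduced to simplify an analysis. For the reversible chains of Section~\ref{s:long}, it is the only situation in which a bounded number of values can keep both the structure and all of the information as the chain grows. More generally, no scheme does better in the limit than aggregating values that are indistinguishable to the discretized neighbors. For the Gaussian networks studied here, such aggregations keep nothing. The spurious dependence that appears after discretizing them therefore cannot be blamed on a poor score or an incomplete search. On trees of bounded degree, and under (\ref{e:fid}), even a search over all discretizations improves on equal-width bins by a factor of at most $k^{o(1)}$.

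Our results concern the population law of the labels, and they do not cover every DAG. All of the proofs use a small set of nodes that separates two informative parts of the network. We do not know what happens on grids or expanders. Theorems~\ref{t:chain} and~\ref{t:dbn} give no rate of convergence, and we do not know whether nonresonance is needed in the latter. Nor have we determined the true growth in $k$ of the number of informative edges; the proof of Theorem~\ref{t:tree} bounds it by $O((\log k)^2\log\log k)$.

\end{document}
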